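# Cost laws with stretched-exponentially small finite size corrections in the random assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $r\ge0$ we construct a cost density, independent of $N$ and arbitrarily close to the power law $(r+1)w^r$ on $[0,1]$, for which the rescaled average optimal cost of the $N\times N$ random assignment problem differs from its limit by $O(e^{-N^\alpha})$. The exponent $\alpha>0$ depends on $r$ and is not computed. More generally, any convergent series in $1/N$ can be prescribed as the correction, with the same accuracy. Conversely, a density of finite variance whose distribution function departs from ours at order $w^{r+1+\gamma}$, $\gamma>0$, has a correction of exact order $N^{-\gamma/(r+1)}$.

## I. Introduction

In the assignment problem one is given an $N\times N$ matrix of costs $w_{ij}\ge0$ and looks for a permutation $\pi$ that minimizes $\sum_i w_{i\pi(i)}$. In the random version the costs are independent, with density $\rho$ and distribution function $F$.

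Throughout, $r\ge0$ and $d=r+1$. We call $\rho$ *admissible* if it has a finite second moment and $F(w)\sim w^d$ as $w\to0$. The coefficient of $w^d$ only fixes the unit of cost. We study

$$\hat E_\rho(N)=N^{-r/d}\,\mathbb E\min_\pi\sum_i w_{i\pi(i)}.\tag{1}$$

Mézard and Parisi [1] predicted that the rescaled cost tends to

$$\hat E_r=d\int_{\mathbb R} G(z)e^{-G(z)}\,\mathrm dz,\qquad G(z)=\int_0^\infty d\,s^r e^{-G(s-z)}\,\mathrm ds.\tag{2}$$

This was proved by Aldous [2] for $r=0$. For $r>0$ it follows from the work of Wästlund [3] and of Salez [4], who showed that the equation for $G$ has a unique solution.

The approach to the limit depends on the law. For exponential costs, Parisi's formula $\hat E(N)=\sum_{k\le N}k^{-2}$, proved in [5,6], gives the leading correction $-1/N$. Replica calculations for $r=0$ appear in [7,8]. Caracciolo, D'Achille, Malatesta and Sicuro [9] extended them to densities with a convergent expansion

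$$\rho(w)=w^r\sum_{k\ge0}\eta_kw^k\tag{3}$$

near the origin. They found corrections of orders $N^{-k/d}$ and $1/N$. They concluded that the pure power law $\rho^{\rm P}(w)=d\,w^r$ on $[0,1]$, which has none of the first kind, is the best law for extrapolating to $N=\infty$.

We ask how much faster the convergence can be for a suitably chosen law. We know of no published example with a proved rate $o(1/N)$. Our main result gives a rate beyond every power of $N$.

**Theorem 1.** *For each $r\ge0$ there is $\alpha>0$ with the following property. Let $0<\epsilon<1$, and let $\Delta(x)=\sum_{m\ge1}\Delta_mx^m$ be a real series with positive radius of convergence. Then there is a probability density $\rho(w)=d\,w^r\omega(w^d)$ on $[0,1]$ such that*

$$\hat E_\rho(N)=\hat E_r+\Delta(1/N)+O(e^{-N^\alpha}).\tag{4}$$

*Here $\omega\in C^\infty[0,1]$, $\omega(0)=1$, $|\omega-1|\le\epsilon$, and $\omega=1$ on $[\epsilon,1]$.*

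Fix such a law for $\Delta=0$, and call its distribution function $F^*$. For $r=0$ it is a smooth perturbation of the uniform law, with average optimal cost $\pi^2/6+O(e^{-N^\alpha})$.

The corrections of other laws are governed by their distance from $F^*$. Put $S=e^{-G}$. Let $Z,Z'$ be independent with $\mathbb P(Z>z)=\mathbb P(Z'>z)=S(z)$, and set

$$\ell(\gamma)=\int_0^\infty w^{d+\gamma}\,\mathbb P(Z+Z'>w)\,\mathrm dw>0.\tag{5}$$

**Theorem 2.** *Let $\rho$ be admissible and $\gamma>0$. Let $b_-,b_+\in[-\infty,\infty]$ be the lower and upper limits of $(F(w)-F^*(w))/w^{d+\gamma}$ as $w\to0$. Then every limit point of $N^{\gamma/d}\,(\hat E_r-\hat E_\rho(N))$ lies in $[b_-\ell(\gamma),\,b_+\ell(\gamma)]$.*

**Corollary 3.** *Among admissible laws the following statements hold.*

1. *Suppose $F$ has an asymptotic expansion at $0$ in real powers of $w$, with exponents tending to infinity. If it is the expansion of $F^*$, the correction is $O(N^{-n})$ for every $n$. Otherwise the correction is asymptotic to a nonzero multiple of a power of $N$.*
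2. *If $r$ is an integer, then for every $n$ some law of the form (3) has correction $O(N^{-n})$.*
3. *If $r$ is not an integer, every law of the form (3) either has a correction of exact order $N^{-k/d}$ with $1\le k<d$, or has the same $1/N$ term as $\rho^{\rm P}$.*

Thus the jet of $F^*$ at the origin is unique. For noninteger $r$, the recommendation of [9] cannot be improved at order $1/N$ without leaving the class (3).

Tuning a model order by order is the idea of Symanzik's improvement programme in lattice field theory [10]. To obtain a rate we must control all orders simultaneously. We start from an exact identity of Xu [11], which turns the assignment problem into a transport problem with random masses. A related description of the dual variables was used by Mordant [12] to prove a central limit theorem. The main new estimate is (20), which compares every Taylor coefficient of the average cost with the linear response at the same order.

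In Section II we solve the transport problem at finite $N$. In Section III we average over the masses and bound the resulting coefficients. In Section IV we construct the law and prove the statements above. Section V gives our conclusions, and two appendices contain auxiliary estimates.

## II. The saddle-point equations at finite $N$

The letters $C,c$ denote positive constants that depend only on $r$ and may change from line to line. The integer $L$ is always sufficiently large. We use the standard Cauchy and polarization estimates for holomorphic maps between Banach spaces [13].

### A. Reduction to a transport problem

Let $\rho$ be any density on $[0,\infty)$ with second moment $\mu_2<\infty$. Multiply all costs by $N^{1/d}$, and let $(w_1,\dots,w_N)$ be one row of the matrix. Then

$$\mathbb P(w_j>s)=e^{-R_N(s)/N},\qquad R_N(s)=-N\ln\big[1-F(N^{-1/d}s)\big].$$

For a probability vector $p$, let $T(p)$ be the infimum of $\mathbb E\,w_{\mathsf j}$ over random indices $\mathsf j$ of law $p$, coupled arbitrarily to the row.

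Xu's identity [11, Theorem 2] applies to any $N$ independent, identically distributed, integrable cost rows. It states that the expected optimal assignment cost is $N$ times the average of $T(p)$ over $p$ uniform on the simplex. Let $Z_1,Z_2,\dots$ be independent copies of $Z$, and denote the average over them by an overbar. Since $G(Z)$ is a standard exponential variable,

$$\hat E_\rho(N)=\overline{T(p)},\qquad p_j=\frac{G(Z_j)}{\sum_{i\le N}G(Z_i)}.\tag{6}$$

For $v\in\mathbb R^N$ put $U_v=\min_j(w_j-v_j)$, and let $p(v)$ be the law of the minimizing index. From $w_j\ge v_j+U_v$ we get

$$T(p)\ge p\cdot v+\mathbb EU_v,\quad\text{with equality if }p=p(v).\tag{7}$$

An index of law $p$ can be turned into one of law $p'$ by changing it with probability at most $\|p-p'\|_1$. Since $\mathbb E\max_jw_j^2\le N^3\mu_2$, the Cauchy–Schwarz inequality gives

$$0\le T(p)\le(N^3\mu_2)^{1/2},\qquad |T(p)-T(p')|\le(N^3\mu_2\|p-p'\|_1)^{1/2}.\tag{8}$$

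### B. Solution for complex parameters

Let $J=[-L,L]$ and $I=[-KL,KL]$, where the constant $K\ge2$ is chosen below. Write $h_0(s)=d\,s^r\mathbf 1_{s\ge0}$ and $f=G'S$. Appendix A establishes the bounds

$$\max\{S(z),1-S(-z)\}\le e^{-z^d/e},\quad G(z)\le C(1+z)^d,\quad G'(\pm z)\le C(1+z)^r\qquad(z\ge0),\tag{9}$$

$$G'(z)\ge L^{-C}S(-z),\qquad G(z)+G'(z)+G''(z)\le L^CS(-z)\qquad(z\in J).\tag{10}$$

It also treats the Markov operator

$$P\psi(z)=\frac1{G'(z)}\int h_0(z+u)f(u)\psi(u)\,\mathrm du .$$

There is a linear map $\mathcal A:g\mapsto(\psi,\lambda)$ from $C^1(J)$ to $C^1(\mathbb R)\times\mathbb C$, real on real data, such that

$$\psi-P^2\psi-\lambda\frac G{G'}=g\ \text{ on }J,\qquad \sup_{\mathbb R}|\psi|+\sup_I|\psi'|+|\lambda|\le L^C\|g\|_{C^1(J)}.\tag{11}$$

We perturb $S$ by $\xi\in L^1(I)$, and we perturb $s^d$ by

$$\beta(s)=\sum_{\gamma\ge0}\beta_\gamma s^{d+\gamma},\qquad \|\beta\|_L=\sum_\gamma|\beta_\gamma|(8KL)^\gamma<\infty .$$

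The exponents are real, while $\xi$ and the coefficients $\beta_\gamma$ may be complex. Put $h=h_0+\beta'$. For $\|\psi\|_{C^1(I)}<1/2$, put $V(z)=z+\psi(z)$ and define

$$\begin{aligned}
Y(z)&=\int_z^{KL}h\big(V(x)-V(z)\big)\,(S+\xi)(x)\,V'(x)\,\mathrm dx,\\
X(z)&=\int_{-KL}^z h\big(V(z)-V(x)\big)\,e^{-Y(x)}\,V'(x)\,\mathrm dx.
\end{aligned}\tag{12}$$

Each argument of $h$ is $|x-z|$ times a complex number within $1/2$ of $1$. The powers therefore have well-defined principal values.

**Lemma 4.** *There are constants $K,A$ such that, for $\|\xi\|_1,\|\beta\|_L<L^{-A}$, the equation $X=(1+\lambda)G$ on $J$ has a solution $(\psi,\lambda)$ that is holomorphic in $(\xi,\beta)$ and real for real data. It satisfies*

$$\|\psi\|_{C^1(I)}+|\lambda|+\sup_{z\in I}|Y(z)-G(-z)|\le L^{-d}.\tag{13}$$

*At $\xi=\beta=0$ the left side is $O(e^{-cL^d})$.*

*Proof.* Write $\delta=L^Ce^{-(KL)^d/e}$. By (9), this bounds the tails omitted in (12).

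*Step 1: bounds.* Suppose that $\psi,\xi,\beta$ have norm less than $1/2$. The arguments of $h$ then have modulus at most $3KL$, so $|h|\le CL^r$. Hence $Y\in C(I)$ is holomorphic in $(\psi,\xi,\beta)$ and bounded by $L^C$. At the origin, (2) gives $Y(z)=G(-z)+O(\delta)$. Therefore

$$|Y(z)-G(-z)|\le\delta+L^C(\|\psi\|_{C^1(I)}+\|\xi\|_1+\|\beta\|_L).$$

Next,

$$X'(z)=V'(z)\Big[h(0^+)e^{-Y(z)}+\int_{-KL}^zh'\big(V(z)-V(x)\big)e^{-Y(x)}V'(x)\,\mathrm dx\Big].$$

Termwise integration gives $\int_{-KL}^z|h'(V(z)-V(x))|\,\mathrm dx\le CL^r$. So the linear map $e^{-Y}\mapsto X$, from $C(I)$ to $C^1(J)$, has norm at most $L^C$ and is holomorphic in $(\psi,\beta)$.

On a ball of radius $L^{-C}$ we have $|e^{-Y(x)}|\le3S(-z)$ for $x\le z$. Thus $|X(z)|+|X'(z)|\le L^CS(-z)$. By (10), the map

$$\mathcal F(\psi,\lambda;\xi,\beta)=\frac{X-(1+\lambda)G}{G'}\in C^1(J)$$

is holomorphic and bounded by $L^C$ on this ball.

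*Step 2: linearization.* At the origin, $X=G+O(\delta)$ in $C^1(J)$. Let a dot denote the derivative there in a direction $\psi$ with $\sup_{\mathbb R}|\psi|+\sup_I|\psi'|\le1$. Integration by parts gives, uniformly on $I$,

$$\begin{aligned}\dot Y(z)&=\int_z^{KL}\partial_x\big[h_0(x-z)(\psi(x)-\psi(z))\big]S(x)\,\mathrm dx\\&=G'(-z)\,[P\psi(-z)-\psi(z)]+O(\delta).\end{aligned}$$

Similarly,

$$\dot X(z)=-\int_{-KL}^z\Big\{\partial_x\big[h_0(z-x)(\psi(z)-\psi(x))\big]+h_0(z-x)\dot Y(x)\Big\}e^{-Y(x)}\,\mathrm dx .$$

Replace $e^{-Y(x)}$ by $S(-x)$ and $\dot Y$ by its main term. By the operator bound of Step 1, this costs $O(\delta)$ in $C^1(J)$. After an integration by parts the terms in $\psi(x)$ cancel, leaving

$$\begin{aligned}\dot X(z)&=\int_{-KL}^zh_0(z-x)f(-x)\,[\psi(z)-P\psi(-x)]\,\mathrm dx+O(\delta)\\&=G'(z)\,(\psi-P^2\psi)(z)+O(\delta)\end{aligned}$$

in $C^1(J)$.

*Step 3: contraction.* By (9) and (10), $1/G'\le e^{C_0L^d}$ on $J$, with $C_0$ independent of $K$. Fix $K\ge2$ with $K^d/e\ge C_0+2$.

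By (11) and Step 2, the map $g\mapsto g-\mathcal F(\mathcal Ag;\xi,\beta)$ has value and derivative $O(e^{-L^d})$ at $g=\xi=\beta=0$. By Cauchy's estimates it is a $\frac12$-contraction of a ball of radius $L^{-C}$ into itself, provided $A$ is large. Its fixed point is a uniform limit of holomorphic iterates, is real for real data, and has norm at most $L^C(\|\xi\|_1+\|\beta\|_L+e^{-L^d})$. Increasing $A$ gives (13). ∎

### C. The value of the transport problem

With this solution define

$$\Phi_L(\xi,\beta)=(1+\lambda)\Big[(GV)(-KL)+\int_I(GV)'(S+\xi)\Big]-V(KL)+\int_Ie^{-Y}V'.\tag{14}$$

This function is holomorphic and bounded by $L^C$. As $L\to\infty$, $\Phi_L(0,0)$ tends to $\overline{ZG(Z)}+\overline Z$, which equals $\hat E_r$ by Appendix A.

Put $\xi_N(x)=N^{-1}\#\{j\le N:Z_j>x\}-S(x)$. Call the sample *regular* if $Z_1,\dots,Z_N\in J$ and $\|\xi_N\|_1\le L^{-A}/2$. We write $\approx$ for equality up to $C(1+\mu_2)N^3e^{-cL^d}$.

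Suppose that $R_N=s^d+\beta$ on $[0,4KL]$, with $\beta$ real and $\|\beta\|_L<L^{-A}$. For a regular sample, apply Lemma 4 to $(\xi_N,\beta)$ and put $v_j=V(Z_j)$. We claim that

$$T(p)\approx p\cdot v+\mathbb EU_v\approx\Phi_L(\xi_N,\beta).\tag{15}$$

The first line of (12) reads $Y(z)=N^{-1}\sum_jR_N((v_j-V(z))_+)$. Hence $\mathbb P(U_v>-V(z))=e^{-Y(z)}$. Put

$$u_1=-V(-KL),\qquad \varepsilon=\mathbb P(U_v>u_1)\le3S(KL).$$

The second line of (12) gives

$$\mathbb P(w_j-v_j=U_v\le u_1)=\frac{X(Z_j)}N=\frac{(1+\lambda)G(Z_j)}N .$$

These numbers are proportional to $p_j$ and sum to $1-\varepsilon$. Thus $\|p(v)-p\|_1\le2\varepsilon$, and (7) and (8) give the first relation in (15).

For the second, (14) equals $(1-\varepsilon)\,p\cdot v+\mathbb E\min(U_v,u_1)$. Since $U_v-u_1\le w_1$, we have $\mathbb E(U_v-u_1)_+\le(\varepsilon\,\mathbb Ew_1^2)^{1/2}$. This proves (15).

## III. Finite size corrections

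### A. Average over the disorder

**Proposition 5.** *There are a constant $B>2d$ and holomorphic functions $\Psi_L(\tau,\beta)$ on*

$$\mathcal D_L=\{|\tau|<L^{-B},\ \|\beta\|_L<L^{-B}\},$$

*real at real points, with $|\Psi_L|\le L^C$ and $\Psi_L(0,0)\to\hat E_r$. They have the following properties at real points $(1/N,\beta)\in\mathcal D_L$.*

*(a) If $R_N=s^d+\beta$ on $[0,4KL]$, then*

$$\hat E_\rho(N)\approx\Psi_L(1/N,\beta).\tag{16}$$

*(b) If $b$ is real, $\gamma\ge0$ and $(1/N,\beta+bs^{d+\gamma})\in\mathcal D_L$, then*

$$\big|\Psi_L(1/N,\beta+bs^{d+\gamma})-\Psi_L(1/N,\beta)+b\tilde\ell\,\big|\le CN^3e^{-cL^d}\tag{17}$$

*for some $\tilde\ell\in[0,2\ell(\gamma)]$. For fixed $\gamma$, $\tilde\ell\to\ell(\gamma)$ as $L\to\infty$, uniformly in $N,\beta,b$.*

*Proof.* Expand $\Phi_L=\sum_n\Phi^{(n)}(\xi,\dots,\xi;\beta)$ in symmetric $n$-linear forms. Their norms are at most $L^C(eL^A)^n$. We have $\xi_N=N^{-1}\sum_{j\le N}\zeta_j$, where the $\zeta_j=\mathbf 1_{\,\cdot\,<Z_j}-S$ are independent and centered, with $\|\zeta_j\|_1\le2KL$.

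Group the terms according to which indices coincide. The average of the $n$th form at $\xi_N$ is then the value at $\tau=1/N$ of

$$\sum_\Pi\tau^{n-|\Pi|}\prod_{i=0}^{|\Pi|-1}(1-i\tau)\ \overline{\Phi^{(n)}(\zeta_{\Pi(1)},\dots,\zeta_{\Pi(n)};\beta)}.\tag{18}$$

Here $\Pi$ runs over partitions of $\{1,\dots,n\}$, and $\Pi(i)$ labels the block containing $i$. Partitions with a singleton contribute zero, so we may assume $|\Pi|\le n/2$.

Define $\Psi_L$ as the sum of (18) over $0\le n\le n_0=\lceil L^d\rceil$. For large $B$, the $n$th term is bounded on $\mathcal D_L$ by

$$L^C(4eKL^{A+1}n|\tau|^{1/2})^n\le L^C2^{-n}.$$

Also $\Psi_L(0,0)=\Phi_L(0,0)$.

*(a)* When $\|\xi_N\|_1\le L^{-A}/2$, the truncated series is within $L^C2^{-n_0}$ of $\Phi_L$. It is always bounded by $L^{Cn_0}$.

The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that $\mathbb P(\sup|\xi_N|>t)\le2e^{-2Nt^2}$. For large $B$ it shows that $\|\xi_N\|_1>L^{-A}/2$ has probability at most $e^{-L^{2d}}$. By (9), some $Z_j$ lies outside $J$ with probability at most $2Ne^{-L^d/e}$. Now (6), (8) and (15) give (16).

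*(b)* Every real point $(1/N,\beta)\in\mathcal D_L$ is realized by a law with $\mu_2\le C$. Indeed, $s^d+\beta$ is increasing on $[0,4KL]$, and we may continue it linearly with slope $N$.

Let the indices $0$ and $1$ refer to such laws for $\beta$ and $\beta+bs^{d+\gamma}$. For a regular sample, let $v^0,v^1$ be the corresponding vectors in (15). By (7) and (15), $T_1(p)-T_0(p)$ lies, up to the permitted error, between $D(v^0)$ and $D(v^1)$, where

$$D(v)=\int\big[\mathbb P_1(U_v>u)-\mathbb P_0(U_v>u)\big]\,\mathrm du.$$

Take either vector, with its own $V$ and $u_1$. For $u\le u_1$, the ratio of the two probabilities is $e^{-b\Sigma(u)}$, where

$$\Sigma(u)=\frac1N\sum_j(u+v_j)_+^{d+\gamma},\qquad |b|\,\Sigma(u)\le2(4KL)^dL^{-B}\le\frac1L .$$

By (9) and (13), both probabilities equal $S(u)(1+O(1/L))$ for $u\in-V(I)$. To the left of this interval $\Sigma$ vanishes. The range $u>u_1$ is negligible, as in Section II C. Consequently

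$$D(v)\approx-b\,(1+O(1/L))\int_{-\infty}^{u_1}\Sigma(u)S(u)\,\mathrm du.$$

In the $j$th summand, shift $u$ by $\psi(Z_j)$. This replaces $v_j$ by $Z_j$ and multiplies $S(u)$ by $1+O(1/L)$, *uniformly in $\gamma$*. Up to such a factor, the integral therefore lies between the values at $a=L$ and $a=\infty$ of

$$\frac1N\sum_jH_a(Z_j),\qquad H_a(z)=\int_{-\infty}^a(u+z)_+^{d+\gamma}S(u)\,\mathrm du.$$

We have $\overline{H_\infty(Z)}=\ell(\gamma)$. On $J$ we have $|b|H_L\le L^C$, so irregular samples can be discarded as in (a). Averaging gives (17), with

$$(1-C/L)\,\overline{\mathbf 1_J(Z)H_L(Z)}\le\tilde\ell\le(1+C/L)\,\ell(\gamma).$$

The left side tends to $\ell(\gamma)$ by monotone convergence. ∎

We need a one-sided form of (a). For a fixed admissible $\rho$, large $L$ and a real point $(1/N,\beta)\in\mathcal D_L$,

$$R_N\ge s^d+\beta\text{ on }[0,4KL]\quad\Longrightarrow\quad\hat E_\rho(N)\le\Psi_L(1/N,\beta)+O(N^3e^{-cL^d}).\tag{19}$$

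The same holds with both inequalities reversed. To see this, continue $s^d+\beta$ beyond $4KL$ with the increments of $R_N$. The resulting law is stochastically ordered with respect to $\rho$, and the optimal cost is increasing in each entry. The new second moment is at most $1+2\mu_2$, because $4KLN^{-1/d}\to0$. So (16) applies.

### B. Size of the coefficients

Restrict now to $\beta=\sum_{k\ge1}b_ks^{d+kd}$, and write $\ell_k=\ell(kd)$. Integrating (5) over $[m^{1/d},m^{1/d}+1]$ and using (9) gives $\ell_m\ge(cm)^m$. Hölder's inequality $\ell_k\le\ell_m^{k/m}\ell_0^{1-k/m}$ then gives

$$\ell_k\le\ell_m\,(C/m)^{m-k}\qquad(0\le k\le m).$$

Give $\tau$ weight $1$ and $b_k$ weight $k$. For a monomial $\mathfrak m$ in these variables, let $q$ be its degree, $m$ its total weight, and $k$ the largest weight of a factor. Let $\theta_L(\mathfrak m)$ be its coefficient in the Taylor series of $\Psi_L$.

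**Proposition 6.** *The limit $\theta(\mathfrak m)=\lim_L\theta_L(\mathfrak m)$ exists, and $|\theta(\mathfrak m)-\theta_L(\mathfrak m)|\le e^{-cL^d}$ for $m\le\sqrt L$. Moreover $\theta(1)=\hat E_r$, $\theta(b_m)=-\ell_m$, and*

$$|\theta(\mathfrak m)|\le\ell_m\,m^{Cq}\,C^{m-k}\qquad(m\ge2).\tag{20}$$

The point of (20) is that the exponential loss involves $m-k$ rather than $m$. A loss $C^m$ would accumulate at every step of the recursion in Section IV.

*Proof.* Put $\Lambda=(16KL)^d$, so that $\|\beta\|_{2L}=\sum_j|b_j|\Lambda^j$. Consider real points $(1/N,\beta)\in\mathcal D_{2L}$ with $N\le L^{3B}$. There $\Psi_L$ and $\Psi_{L+1}$ approximate the same average cost, by (16). Together with (17), this gives

$$|\Psi_{L+1}-\Psi_L|\le Ce^{-cL^d},\qquad\big|\Psi_L-\Psi_L|_{b_k=0}\big|\le C(\Lambda^{-k}\ell_k+e^{-cL^d}).\tag{21}$$

Apply Lemma 7 of Appendix B with $3\varrho=(2L)^{-B}$ and $n=\lceil L^d\rceil$. It shows that (21) holds, with new constants, at all complex points with $|\tau|,\|\beta\|_{2L}\le L^{-2B}$.

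We use Cauchy's estimate in the variables occurring in $\mathfrak m$, with radius $L^{-2B}/q$ for $\tau$ and $L^{-2B}\Lambda^{-j}/q$ for $b_j$. For a function bounded by $1$, the coefficient of $\mathfrak m$ is at most

$$\Xi_L=(qL^{2B})^q\Lambda^m .$$

Thus $|\theta_{L+1}-\theta_L|\le C\,\Xi_Le^{-cL^d}$, and the limit exists. Since $q\le m$, the quantity $\Xi_Le^{-cL^d/2}$ decreases in $L$ once $L^d\ge\kappa m$, for a large constant $\kappa$. Summing,

$$|\theta-\theta_L|\le C\,\Xi_Le^{-cL^d/2}\qquad(L^d\ge\kappa m).\tag{22}$$

This proves the assertion for $m\le\sqrt L$.

For (20), take $L=\lceil(\kappa m)^{1/d}\rceil$. Then $\Lambda\le C_1\kappa m$, with $C_1$ independent of $\kappa$. Fix $\kappa$ so large that, for all $m\ge2$,

$$\Lambda^me^{-cL^d/2}\le(C_1\kappa e^{-c\kappa/2}m)^m\le\ell_m .$$

Since $(qL^{2B})^q\le m^{Cq}$, the right side of (22) is at most $m^{Cq}\ell_m$. If $\mathfrak m$ contains $b_k$, the second bound in (21) gives

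$$|\theta_L(\mathfrak m)|\le m^{Cq}(\ell_k\Lambda^{m-k}+\ell_m)\le\ell_m\,m^{Cq}C^{m-k}.$$

The only remaining case is $\mathfrak m=\tau^m$. There $q=m$, and the bound $|\theta_L|\le L^C\Xi_L\le m^{Cm}$ suffices.

Finally fix $m\ge1$. In (17) take $\beta=0$, $\gamma=md$ and $b=1/N$, with $N$ a sufficiently large fixed power of $L$. By Cauchy's estimates the difference quotient is $\theta_L(b_m)+o(1)$. By (17) it tends to $-\ell_m$. ∎

## IV. The improved law

### A. Formal solution

Substitute $\tau=x$ and $b_k=a_kx^k$ into $\sum_{\mathfrak m}\theta(\mathfrak m)\mathfrak m$, and require the result to be $\hat E_r+\Delta(x)$. Write $\mathfrak m(a)$ for the value of $\mathfrak m$ at $\tau=1$, $b_k=a_k$. The requirement is

$$\ell_ma_m=-\Delta_m+\sum_{\substack{\mathfrak m\text{ of weight }m\\ \mathfrak m\ne b_m}}\theta(\mathfrak m)\,\mathfrak m(a).\tag{23}$$

The right side involves only $a_1,\dots,a_{m-1}$, so there is a unique real solution. We claim that

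$$|a_m|\le\Omega^m\,(m!)^\sigma,\tag{24}$$

where $\sigma$ depends only on $r$, and $\Omega$ depends on $r$ and $\Delta$.

For $m\ge2$, each monomial in (23) has $q\ge2$ factors. Let their weights be $k=k_1\ge\dots\ge k_q$, and put $Q=m!/\prod_ik_i!$. From $\prod_ik_i!\le(m-q+1)!$ and $m!\ge m^{m/2}$ we get

$$Q\ge m^{(q-1)/2}\ge m^{q/4}.$$

Also

$$Q=\prod_{i\ge2}\binom{k_1+\dots+k_i}{k_i}\ge\prod_{i\ge2}\binom{2k_i}{k_i}\ge2^{m-k}.$$

By (20), we can therefore choose $\sigma$ so that $|\theta(\mathfrak m)|\le\ell_mQ^\sigma(2m)^{-q}$ for all these monomials.

Choose $\Omega\ge\max(1,|a_1|)$ with $|\Delta_m|\le\frac12\ell_m\Omega^m$ for all $m$. If (24) holds below $m$, then $|\mathfrak m(a)|\le\Omega^m(m!)^\sigma Q^{-\sigma}$. There are at most $m^q$ monomials of degree $q$ in (23). Hence

$$|a_m|\le\Omega^m(m!)^\sigma\Big(\frac12+\sum_{q\ge2}2^{-q}\Big)=\Omega^m(m!)^\sigma,$$

which proves (24).

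### B. Proof of Theorem 1

We sum the formal solution with cutoffs, as in the classical proof of Borel's lemma. Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. Put

$$t_k=\frac1{4\Omega k^\sigma},\qquad\Upsilon(t)=t+\sum_{k\ge1}a_kt^{k+1}\chi(t/t_k).$$

On the support of the $k$th term, $|a_k|t^k\le4^{-k}$. Each fixed derivative of that term is bounded by $4^{-k}$ times a polynomial in $k$. So $\Upsilon$ is smooth.

For small $\epsilon'<\epsilon$ define, with $t=w^d\in[0,1]$,

$$F(w)=t+\chi(t/\epsilon')\big[1-e^{-\Upsilon(t)}-t\big].$$

The bracket is $O(t^2)$ and its derivative is $O(t)$. Thus $\omega=\mathrm dF/\mathrm dt=1+O(\epsilon')$, and $F$ is a distribution function of the required form. Near the origin, $-\ln(1-F(w))=\Upsilon(w^d)$.

Fix any $0<\alpha<1/(2\sigma+4d+4B)$ and set

$$L=\lfloor N^{2\alpha}\rfloor,\qquad M=\lfloor\sqrt L\rfloor,\qquad\beta^x(s)=\sum_{k=1}^Ma_kx^ks^{d+kd}.$$

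For large $N$ and $s\le4KL$, we have $s^d/N\le\frac12\min(t_M,\epsilon')$. Therefore

$$|R_N(s)-s^d-\beta^{1/N}(s)|\le4^{-M}s^d.\tag{25}$$

Using (19) in both directions, and (17) with $\gamma=0$, we obtain

$$\hat E_\rho(N)=\Psi_L(1/N,\beta^{1/N})+O(4^{-M}).$$

By (24) and the choice of $\alpha$, we have $|x|+\|\beta^x\|_L=o(L^{-B})$ uniformly for $|x|\le N^{-1/2}$. On this disc $\Psi_L(x,\beta^x)$ is holomorphic and bounded by $L^C$. At $x=1/N$ it differs from its Taylor polynomial of degree $M$ by $O(L^CN^{-M/2})$.

That polynomial involves at most $(M+2)^M$ monomials $\mathfrak m$, each with $|\mathfrak m(a)|\le(\Omega M^\sigma)^M$. By Proposition 6, replacing every $\theta_L$ by $\theta$ changes it by $O(e^{-cL^d})$. By (23), the result is $\hat E_r+\sum_{m\le M}\Delta_mx^m$. Hence

$$\Psi_L(1/N,\beta^{1/N})=\hat E_r+\Delta(1/N)+O(4^{-M}).\tag{26}$$

Since $M\sim N^\alpha$, we have $4^{-M}=O(e^{-N^\alpha})$. This proves (4). ∎

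### C. Lower bounds for other laws

*Proof of Theorem 2.* Use the notation of Section IV B with $\Delta=0$. Take $\alpha$ small enough that also $N^{-\gamma/d}L^{\gamma+B}\to0$.

Let $b<b_-$ be real. As $w\to0$,

$$\ln\frac{1-F^*(w)}{1-F(w)}=(F(w)-F^*(w))(1+o(1)).$$

So (25) gives, for large $N$ and $s\le4KL$,

$$R_N(s)\ge s^d+\beta^{1/N}(s)-4^{-M}s^d+bN^{-\gamma/d}s^{d+\gamma}.$$

By (19), (17) and (26),

$$\hat E_\rho(N)\le\hat E_r-(b\,\ell(\gamma)+o(1))N^{-\gamma/d}.$$

The same argument gives the reverse inequality for real $b>b_+$. ∎

*Proof of Corollary 3.* The function $F^*$ has an asymptotic expansion $w^d+f_1w^{2d}+f_2w^{3d}+\cdots$.

For statement 1, apply Theorem 2 at the first exponent where the two expansions differ. If there is none, apply it at every $\gamma$.

For statement 2, let $F$ agree near the origin with the first $n$ terms of this expansion. They form a polynomial in $w$, so the density has the form (3). Apply Theorem 2 with $\gamma=nd$.

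For statement 3, a law of the form (3) has $F=w^d+\sum_{k\ge1}\eta_kw^{d+k}/(d+k)$. If $\eta_k\ne0$ for some $1\le k<d$, take the least such $k$ as $\gamma$. Otherwise $F-F^*=(-f_1+o(1))w^{2d}$, because $d$ is not an integer. The correction is then $(f_1\ell(d)+o(1))/N$, as it is for $\rho^{\rm P}$. ∎

For $r>0$ and an admissible law of the form (3), the choice $\gamma=1$ gives

$$\hat E_\rho(N)=\hat E_r-\frac{\eta_1\ell(1)+o(1)}{d+1}\,N^{-1/d}.$$

In our units this is the term $\Delta\hat F_r^{(1)}$ obtained by replicas in [9].

### D. Application: the $r=0$ case

Here $S(z)=1/(1+e^z)$ and

$$\mathbb P(Z+Z'>w)=-\frac{\mathrm d}{\mathrm dw}\,\frac w{e^w-1},$$

so $\ell(1)=4\zeta(3)$. Apply Theorem 2 to the exponential law, whose correction is $-1/N+O(N^{-2})$ by [5,6]. This identifies the first coefficient of the improved density:

$$\rho^*(w)=1-\Big(1+\frac1{2\zeta(3)}\Big)w+O(w^2).$$

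As a check, Theorem 2 now gives the correction $-(1+2\zeta(3))/N$ for the uniform law, in agreement with [8].

## V. Conclusions

For $r\ge0$, the $1/N$ term is not an intrinsic barrier in the random assignment problem. A small modification of the power law near the origin removes all algebraic corrections at once and leaves a stretched-exponential error. The jet of this modification is unique, and a departure from it by a nonzero power of $w$ restores an algebraic correction.

We have not determined the best exponent $\alpha$, and our estimates give no useful information at small $N$. We do not know whether $\sum_ka_kt^k$ converges when $\Delta=0$. For $r>0$ we have not proved that the $1/N$ coefficient of $\rho^{\rm P}$ is nonzero, although the simulations in [9] indicate that it is negative. The range $-1<r<0$ is not covered, because $h_0'$ is then not integrable at the origin.

## Appendix A: Estimates on $G$ and the linearized equation

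The first bound in (9) is Eq. (13) of [4], and it is immediate for $r=0$. Let $\mathrm dh_0$ be the Stieltjes measure of $h_0$, which is a unit atom at $0$ when $r=0$. From (2),

$$G(z)=\overline{(z+Z)_+^d},\qquad G'(z)=\int S(s-z)\,\mathrm dh_0(s)=\int h_0(s)f(s-z)\,\mathrm ds,$$

$$G''(z)=\int f(s-z)\,\mathrm dh_0(s).$$

So $G$ is $C^2$, positive, increasing and convex. The remaining bounds in (9) follow, and $P$ is a Markov operator.

**Proof of (10).** Let $z\in J$ and $s_0=L^{-r}$. By the bound on $G'$,

$$G'(z)\ge h_0(s_0)S(s_0-z)\ge c\,h_0(s_0)S(-z).$$

For $s\ge0$, convexity gives $S(s-z)\le S(-z)e^{-G'(0)(s-2L)_+}$. Inserting this into the integrals for $G$, $G'$ and $G''$ proves the upper bounds.

**Proof of (11).** For $z\ge0$, the measure $P(z,\cdot)$ has density at least $c$ on $[1,2]$, by (9). For $z\le0$ it is supported in $[0,\infty)$. Hence $P^2(z,\cdot)$ has a density bounded below on $[1,2]$, uniformly in $z\in\mathbb R$.

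This is Doeblin's condition. Let $\nu$ be the invariant probability measure, with density proportional to $G'f$. Then $\sum_{n\ge0}P^{2n}$ is a bounded operator on the bounded continuous functions of $\nu$-mean zero. Differentiating the definition of $P$ also gives

$$|(P\psi)'|\le2\,\frac{G''}{G'}\,\sup|\psi|.$$

Extend $g$ to $\mathbb R$ by a real linear operator of bounded $C^1$ norm. Let $g_0$ be $G/G'$ times a nonnegative smooth cutoff, equal to $1$ on $J$ and supported in $[-2L,2L]$. Then $\nu(g_0)\ge c$ and $\|g_0\|_{C^1}\le L^C$. Set

$$\lambda=-\frac{\nu(g)}{\nu(g_0)},\qquad\psi=\sum_{n\ge0}P^{2n}(g+\lambda g_0).$$

Then $\psi=g+\lambda g_0+P^2\psi$. The bounds in (11) follow, using (10) with $KL$ in place of $L$.

**The limiting value.** By the symmetry between $Z$ and $Z'$,

$$(d+1)\int GS=\overline{(Z+Z')_+^{d+1}}=2\,\overline{ZG(Z)}.$$

Since $(GS)'=(1-G)f$, integration by parts gives $\int GS=\overline{ZG(Z)}-\overline Z$. Subtracting the two identities gives $\overline{ZG(Z)}+\overline Z=d\int GS=\hat E_r$.

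## Appendix B: From real to complex parameters

**Lemma 7.** *Let $n\ge1$ be an integer and $0<\varrho\le1/(8n^2)$. Let $\|\cdot\|$ be one of the norms $\|\cdot\|_L$. Let $\Theta$ be holomorphic on $\{|\tau|,\|\beta\|<3\varrho\}$, with $|\Theta|\le H$. Suppose that $|\Theta(1/N,\beta)|\le\varepsilon$ for real $\beta$ in this domain and integers $\varrho^{-1}\le N\le\varrho^{-2}$. Then*

$$|\Theta(\tau,\beta)|\le C(\varepsilon+2^{-n}H)\qquad\text{for }|\tau|,\|\beta\|\le\varrho/(2n^2).$$

*Proof.* First let $g$ be holomorphic and bounded by $H$ on $|x|<2a$. Suppose that $|g|\le\varepsilon$ on a subset of $[0,a]$ that comes within $a/(4n^2)$ of every point of that interval.

The Taylor polynomial $g_n$ of degree $n$ is within $2^{-n}H$ of $g$ on $|x|\le a$. Markov's inequality states that differentiation increases the supremum on $[0,a]$ of a polynomial of degree at most $n$ by a factor of at most $2n^2/a$. Hence $W=\sup_{[0,a]}|g_n|$ satisfies

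$$W\le\varepsilon+2^{-n}H+W/2 .$$

Iterating Markov's inequality gives $|g_n^{(j)}(0)|\le(2n^2/a)^jW$. Therefore, on $|x|\le a/(2n^2)$, we have $|g_n|\le eW$ and $|g|\le C(\varepsilon+2^{-n}H)$.

Apply this in $\tau$, for real $\beta$, with $a=\varrho$. The points $1/N$ come within $2\varrho^2\le\varrho/(4n^2)$ of every point of $[0,\varrho]$. Then apply it to $x\mapsto\Theta(\tau,\operatorname{Re}\beta+x\operatorname{Im}\beta)$ with $a=2n^2$, and evaluate at $x=i$. ∎
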